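# Unique KKT points and global optimality of the smoothing ℓ₁-exact penalty method for non-negative PCA with Gaussian noise and an informative, delocalized spike

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies non-negative principal component analysis, a constrained problem on the sphere that is NP-hard in the worst case. The data follow the symmetric Gaussian spiked model, with a fixed signal-to-noise ratio $\beta>0$ and a unit signal $v\ge0$ satisfying $\|v\|_1^2\ge C\ln n$. It is assumed that $\|v\|_1^2$ is at least a fixed fraction of $n$, or that $\beta>1/2$. These are the two regimes in which the global solution is correlated with the signal. It is proved that, with probability at least $1-\exp(-c\|v\|_1^2)$, the problem has exactly one KKT point. Moreover, once the KKT residual of a point is below an inverse polynomial threshold, it bounds the distance to the global solution up to a constant independent of $n$. Consequently, the smoothing $\ell_1$-exact penalty method, with a sign normalization added, converges to the global solution from every starting point, and a version with prescribed parameters needs polynomially many gradient steps. In the first regime, a projected power method reaches distance $\zeta$ from the global solution in $O(\ln(1/\zeta))$ iterations, uniformly in the dimension and in the feasible starting point.

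**Key words:** Riemannian optimization, penalty methods, non-negative PCA, global optimality, error bounds, random matrices.

**AMS subject classifications:** 90C26, 90C30, 65K05, 60B20.

## 1 Introduction

The subject of this paper is the non-negative principal component analysis (PCA) problem

$$\underset{p\in\mathbb S^{n-1}}{\text{Minimize}}\ f(p):=-\tfrac12\,p^TAp\quad\text{subject to}\quad p\ge0, \tag{1}$$

where $\mathbb S^{n-1}$ is the unit sphere of $\mathbb R^n$, $n\ge2$, and $A$ follows the spiked model

$$A=\sqrt\beta\,vv^T+B. \tag{2}$$

Here $\beta>0$, the signal $v\ge0$ is a deterministic unit vector, and $B$ is symmetric with independent entries $B_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $B_{ii}\sim\mathcal N(0,2/n)$. For general $A$, Problem (1) is NP-hard [9].

Liu and Boumal [16] adopted (1)–(2) as a test problem for constrained Riemannian optimization. Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente [6] used it to compare twelve variants of their smoothing $\ell_1$-exact penalty method; see [7] for later developments. Their analysis of the method yields KKT points, assuming that the iterates converge or that the penalty parameters stay bounded. Their experiments suggest more. Each variant came within $10^{-2}$ of the best value found on at least 141 of the 144 instances. This raises the question of whether a local method that returns a KKT point of (1) has in fact solved the problem.

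The closest earlier result is due to Montanari and Richard [18]. Assuming that the empirical distribution of $\sqrt n\,v$ converges together with its second moment, they computed the limiting optimal value. They also showed that an approximate message passing algorithm, from a prescribed starting point, attains that value up to any fixed relative error as $n\to\infty$. Their analysis does not exclude other local minimizers, and it does not give convergence to the solution of a given instance. Convex relaxation does not settle the question either. Bandeira, Kunisky and Wein [4] proved that the natural semidefinite relaxation has a gap of constant size for $\beta=0$, and hence for small $\beta$. Absence of spurious local minimizers is known for a different non-negative rank-one model, with an $\ell_1$ loss [11], while Zhang [22] showed that non-negativity constraints can create such minimizers in low-rank recovery.

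Define the *effective sparsity level* of the signal by
$$\delta:=\|v\|_1^2/n\in[1/n,1].$$
If $v$ has $s$ equal nonzero entries, as in [6, 16], then $\delta=s/n$. We fix $\beta$, assume that $\|v\|_1^2\ge C\ln n$, and consider either of the following conditions:

**(H1)** $\delta\ge\delta_0$ for a fixed $\delta_0>0$, with $\beta>0$ arbitrary.

**(H2)** $\beta>1/2$.

Under these assumptions, the contribution has three parts.

1. With probability at least $1-\exp(-c\|v\|_1^2)$, Problem (1) has *exactly one KKT point* (Theorem 10). It therefore has no saddle points and no spurious local minimizers. This includes values $\beta<1$, for which the leading eigenvector of $A$ is asymptotically orthogonal to $v$.
2. On the same event, every point that passes the usual KKT stopping test with a Euclidean tolerance $\zeta\le c\delta^8$ lies within $C\zeta$ of the global solution. This holds whichever algorithm produced the point.
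3. On the same event, the method of [6] with a sign normalization converges to the global solution. Neither convergence nor bounded penalties has to be assumed, and a version of the method has polynomial complexity (Theorem 13). A projected power method needs $O(\delta^{-16}+\ln(1/\zeta))$ iterations (Theorem 14).

The value $1/2$ in (H2) is the statistical threshold for sparse signals found in [18], where $\sqrt\beta$ is denoted by $\beta$. If $\beta\le1/2$ and $\delta\to0$, the global solution is itself uncorrelated with $v$. Some delocalization of $v$ is also necessary, since signals with bounded support produce spurious local minimizers with probability bounded away from zero, even for large $\beta$ (Proposition 11).

The proof is a first-moment argument of Kac–Rice type. This technique, and the determinant identity we use, go back to Fyodorov [12] and Auffinger, Ben Arous and Černý [3]. It has been used to show that smooth random landscapes become trivial [5, 13, 19], and Huang and Sellke [14] showed how to make it control approximate critical points. Two further difficulties arise here. There are exponentially many active sets. Also, when $\delta\to0$ there are uninformative points with vanishing residual, so an estimate with an unspecified factor $e^{o(n)}$ cannot succeed. We address both with a non-asymptotic inequality (Proposition 6) that compares approximate KKT points, over all active sets at once, with the positive part of a single Gaussian vector. It is a counterpart for KKT points of the Sudakov–Fernique comparison used for optimal values in [18].

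Section 2 fixes the terminology and recalls the Gaussian tools. Section 3 proves the comparison inequality and applies it. Section 4 establishes uniqueness and examines the assumptions. Section 5 treats the algorithms, and Section 6 concludes.

## 2 Basic concepts and terminology

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. For $w\in\mathbb R^n$, let $w_+$ be its componentwise positive part and $w_-:=(-w)_+$. For $S\subset\{1,\dots,n\}$, the vector $w_S$ is obtained by setting the entries outside $S$ to zero, and $\mathbb S_S$ is the set of unit vectors supported in $S$. Put
$$\Omega:=\mathbb S^{n-1}\cap\mathbb R^n_+,\qquad b:=\sqrt\beta,\qquad \Lambda:=b+3 .$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta$ and, under (H1), on $\delta_0$.

In dimension zero, determinants and volumes of balls equal $1$, $\lambda_{\min}=+\infty$, and a sphere carries the counting measure.

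### 2.1 KKT points and residuals

In this subsection $A$ is any symmetric matrix. The Lagrangian of (1) is $L(p,\mu)=f(p)-\langle\mu,p\rangle$, with Riemannian gradient
$$\operatorname{grad}L(p,\mu)=\lambda p-Ap-\mu,\qquad\lambda=\langle p,Ap+\mu\rangle. \tag{3}$$
For $p\in\mathbb S^{n-1}$, $\mu\ge0$ and $x\in\Omega$, define
$$\operatorname{err}(p,\mu):=\|\operatorname{grad}L(p,\mu)\|+\|\min\{p,\mu\}\|,$$
$$\operatorname{res}(x):=\min\{\|Ax-\lambda x+y\|:\ \lambda\in\mathbb R,\ y\ge0,\ \langle y,x\rangle=0\}.$$
The first quantity is the Euclidean form of the stopping test (35)–(37) of [6]. In the second, the minimum is attained at $\lambda=x^TAx$ and $y=((Ax)_{S^c})_-$, where $S=\operatorname{supp}x$. The KKT points are the zeros of $\operatorname{res}$.

**Definition 1.** *A pair $(x,S)$ with $x\in\Omega\cap\mathbb S_S$ is $\epsilon$-stationary if*
$$\|(x^TAx)x-(Ax)_S\|\le\epsilon\qquad\text{and}\qquad\|((Ax)_{S^c})_+\|\le\epsilon .$$

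The set $S$ may be larger than the support of $x$. The pair $(x,\operatorname{supp}x)$ is always $\operatorname{res}(x)$-stationary.

For $x\in\mathbb S_S$, let $T$ be the tangent space of $\mathbb S_S$ at $x$, with orthogonal projector $P_T$. The gradient and Hessian of the restriction of $f$ to $\mathbb S_S$ are
$$\operatorname{grad}_Sf(x)=(x^TAx)x-(Ax)_S=-P_TAx,\qquad H_S(x)=(x^TAx)I-P_TA|_T .$$

**Lemma 1.** *If $\|A\|\le\Lambda$ and $\zeta:=\operatorname{err}(p,\mu)\le1/2$, then there is $x\in\Omega$ with $\|x-p\|\le2\zeta$ and $\operatorname{res}(x)\le7\Lambda\zeta$.*

*Proof.* Let $S=\{j:p_j>\mu_j\}$. Then $p_S\ge0$ and $\min\{p,\mu\}=\mu_S+p_{S^c}$. Hence $\|p_{S^c}\|\le\zeta$, and $x:=p_S/\|p_S\|\in\Omega$ satisfies $\|x-p\|\le2\zeta$. Restricting (3) to $S$ gives $|\lambda|\,\|p_S\|\le\Lambda+\zeta$, so $|\lambda|\le2\Lambda$. Therefore $\|Ax-\lambda x+\mu_{S^c}\|\le\zeta+3\Lambda\|x-p\|\le7\Lambda\zeta$. □

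Given $\Lambda_0\ge\|A\|+1$, let $\tilde A:=A+\Lambda_0I\succeq I$. The *projected power map*, of the kind studied in [10, 15], is
$$\mathcal P(x):=(\tilde Ax)_+/\|(\tilde Ax)_+\|,\qquad x\in\Omega .$$
It is well defined and continuous because $\langle\tilde Ax,x\rangle>0$.

**Lemma 2.** *For $x\in\Omega$ and $x^+=\mathcal P(x)$,*
$$f(x)-f(x^+)\ge\tfrac12\|x^+-x\|^2,\qquad\operatorname{res}(x^+)\le2\Lambda_0\|x^+-x\| .$$
*The fixed points of $\mathcal P$ are the KKT points. In particular, global solutions are KKT points.*

*Proof.* The point $x^+$ maximizes $\langle\tilde Ax,\cdot\rangle$ over $\Omega$. The first inequality thus follows from
$$f(x)-f(x^+)=\langle\tilde Ax,x^+-x\rangle+\tfrac12(x^+-x)^T\tilde A(x^+-x).$$
Next, $\tilde Ax=\omega x^+-y$ with $\omega>0$, $y\ge0$ and $\langle y,x^+\rangle=0$. Hence $\tilde Ax^+-\omega x^++y=\tilde A(x^+-x)$. This gives the second inequality, and shows that fixed points are KKT points. Conversely, at a KKT point $(\tilde Ax)_+=(x^T\tilde Ax)x$. □

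### 2.2 Gaussian tools

Throughout, $g$ is a standard Gaussian vector. For $d\le n$, $G_d$ is a $d\times d$ matrix distributed as a principal submatrix of $B$, and $\alpha:=d/n$. We use the following classical facts.

**(G1)** [8, Chapter 5] If $F$ is $K$-Lipschitz, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2K^2/2}$ and $\mathbb P(F(g)\ge\mathbb EF(g)+t)\le e^{-t^2/(2K^2)}$ for $t\ge0$.

**(G2)** [1, Section 2.2] Let $X,Y$ be continuous Gaussian processes on a compact set, with the same means and with $\mathbb E(X_x-X_y)^2\le\mathbb E(Y_x-Y_y)^2$ for all $x,y$. Then $\mathbb E\max X\le\mathbb E\max Y$ (Sudakov–Fernique). If they are also centered with equal variances, then $\max X$ is stochastically dominated by $\max Y$ (Slepian).

**(G3)** [2, Section 2.5] The ordered eigenvalues $\omega_1>\dots>\omega_d$ of $G_d$ have density
$$\frac1{Z_d}\prod_ie^{-n\omega_i^2/4}\prod_{i<j}(\omega_i-\omega_j),\qquad Z_d=(2/n)^{d(d+1)/4}\,2^{d/2}\prod_{j=1}^d\Gamma(j/2).$$

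In the Frobenius norm, $G_d$ is a $\sqrt{2/n}$-Lipschitz function of a standard Gaussian vector. For unit vectors $x,y$,
$$\mathbb E(x^TG_dx-y^TG_dy)^2=\tfrac4n(1-\langle x,y\rangle^2)\le\tfrac4n\|x-y\|^2 .$$
Thus the Sudakov–Fernique inequality compares $x^TG_dx$ with $2\langle g,x\rangle/\sqrt n$.

**Lemma 3.** *If $u\in\mathbb R^d$, $\kappa>0$, $\|u\|^2\le\kappa$ and $t\ge0$, then*
$$\mathbb P\big(\lambda_{\max}(G_d+uu^T)\ge\kappa+\alpha/\kappa+2/\sqrt n+t\big)\le e^{-nt^2/4}.$$
*In particular, $\mathbb P(\|B\|>3)\le2e^{-n/16}$ for $n\ge16$.*

*Proof.* Take a unit vector $e$ with $uu^T\preceq\kappa ee^T$. For every unit $x$, the arithmetic-geometric mean inequality gives
$$\kappa\langle e,x\rangle^2+\frac{2\langle g,x\rangle}{\sqrt n}\le\kappa\langle e,x\rangle^2+\frac{2|\langle g,e\rangle|}{\sqrt n}+\kappa(1-\langle e,x\rangle^2)+\frac{\|g\|^2}{n\kappa}.$$
Apply (G2) and then (G1). For the last claim take $d=n$, $u=0$, $\kappa=1$ and $t=1/2$. □

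## 3 Approximate KKT points in the spiked model

In this section we show that, with high probability, every approximately stationary pair is correlated with $v$ and has a positive definite Hessian $H_S(x)$.

### 3.1 A volume estimate and a determinant estimate

The first lemma is deterministic. It shows that a single approximate critical point makes a definite contribution to a regularized Kac–Rice integral. Let $V_d(\eta)$ be the volume of the ball of radius $\eta$ in $\mathbb R^d$, and let $\mathrm i=\sqrt{-1}$.

**Lemma 4.** *There is $c_1\in(0,1/(8\Lambda)]$, depending only on $\Lambda$, with the following property. For $0<\tau\le1/2$, put*
$$\rho:=c_1\tau^2,\qquad\eta:=(1+2\tau)\tau\rho,\qquad\epsilon(\tau):=c_1\tau^4/2 .$$
*Let $\|A\|\le\Lambda$, $x_0\in\mathbb S_S$, $d=|S|-1$ and $\|\operatorname{grad}_Sf(x_0)\|\le\epsilon(\tau)$. On $U:=\{x\in\mathbb S_S:\|x-x_0\|\le2\rho\}$, the ordered eigenvalues of $H_S(x)$ are within $\tau^2$ of those of $H_S(x_0)$, and*
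$$\int_U\frac{\mathbf 1\{\|\operatorname{grad}_Sf(x)\|\le\eta\}}{V_d(\eta)}\,|\det(H_S(x)+\mathrm i\tau I)|\,dx\ \ge\ e^{-4\tau n}.$$

*Proof.* Write $H_0=H_S(x_0)$. For $x\in U$ there is a rotation $Q$ of the span of $\mathbb S_S$ with $Qx_0=x$ and $\|Q-I\|=\|x-x_0\|$. Then $\|Q^TH_S(x)Q-H_0\|\le4\Lambda\|x-x_0\|\le\tau^2$, which proves the first claim. Since $|h+\mathrm i\tau|\ge\tau$ for real $h$, it follows that
$$|\det(H_S(x)+\mathrm i\tau I)|\ge(1-\tau)^d|\det(H_0+\mathrm i\tau I)|. \tag{4}$$

Consider the ellipsoid of tangent vectors $w$ at $x_0$ with $\|H_0w\|^2+\tau^2\|w\|^2\le\tau^2\rho^2$. Its volume is $V_d(\tau\rho)/|\det(H_0+\mathrm i\tau I)|$, and its points satisfy $\|w\|\le\rho$. The map $x(w)=w+\sqrt{1-\|w\|^2}\,x_0$ sends it into $U$. This map does not decrease volume, because its inverse is an orthogonal projection.

The map $x\mapsto\operatorname{grad}_Sf(x)$ is a cubic polynomial. Its derivative at $x_0$ along $w$ is $H_0w-\langle\operatorname{grad}_Sf(x_0),w\rangle x_0$. By Taylor's formula, for $c_1$ small enough,
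$$\|\operatorname{grad}_Sf(x(w))\|\le2\epsilon(\tau)+\tau\rho+C\rho^2\le\eta .$$
Together with (4), this bounds the integral from below by $((1-\tau)/(1+2\tau))^d\ge e^{-4\tau n}$. □

For $0\le d\le n-1$ and $a\ge0$, define
$$\ell(a):=\sqrt{a^2+4\alpha},\qquad r(a):=\frac{a+\ell(a)}2,\qquad M(a):=\max_{r\ge0}\,r^de^{-n(r-a)^2/2}.$$
The maximum is attained at $r(a)$, and $\sqrt\alpha\le r(a)\le a+1$. The logarithm of the maximized function has second derivative at most $-n$ everywhere, and at least $-2n$ for $r\ge r(a)$. Hence
$$\sqrt{\frac n{2\pi}}\int_0^\infty r^de^{-n(r-a)^2/2}dr\ \le\ M(a)\ \le\ \frac{e^{n\tau^2}}\tau\int_{r(a)}^{r(a)+\tau}r^de^{-n(r-a)^2/2}dr. \tag{5}$$
Differentiating the maximum gives
$$\frac d{da}\Big(\ln M(a)+\frac{na^2}4\Big)=n(r(a)-a)+\frac{na}2=\frac n2\,\ell(a). \tag{6}$$

**Lemma 5.** *Let $0\le a\le b$, $0<\tau\le1/2$, and $u\in\mathbb R^d$ with $\|u\|^2\le b$. Let $\lambda\sim\mathcal N(a,2/n)$ be independent of $G_d$, and put*
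$$H:=\lambda I-G_d-uu^T,\qquad D:=|\det(H+\mathrm i\tau I)|\,\mathbf 1\{|\lambda|\le\Lambda\}.$$

*(i) $\mathbb ED\le Cn^3\tau^{-1}e^{Cn\sqrt\tau}M(a)$.*

*(ii) Let $a_0>0$ and $\gamma:=\min\{1,a_0^2/(14(b+2))\}$. If $a\ge a_0$, $\|u\|^2\le\ell(a)/2$, $\tau\le\gamma^2$ and $n\ge4/\gamma^2$, then*
$$\mathbb E\big[D\,\mathbf 1\{\lambda_{\min}(H)\le2\gamma\}\big]\le Cn^3\tau^{-1}\exp\big(Cn\sqrt\tau+\tau^{-2}-n\gamma^2/8\big)M(a).$$

*The constants $C$ depend only on $b$.*

*Proof.* We first treat the determinant without $u$ and $\tau$. As in [3, 12], regard $\lambda$ as one more eigenvalue in (G3). For measurable $\phi\ge0$, this gives
$$\mathbb E\big[|\det(\lambda I-G_d)|\phi(\lambda)\big]=k_d\,e^{-na^2/4}\,\mathbb E\sum_{i=1}^{d+1}e^{na\omega_i/2}\phi(\omega_i), \tag{7}$$
where the $\omega_i$ are the ordered eigenvalues of $G_{d+1}$ and
$$k_d=\sqrt{\frac n{4\pi}}\,\frac{Z_{d+1}}{Z_d}=2\sqrt{\frac n{2\pi}}\int_0^\infty r^de^{-nr^2/2}dr .$$

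Let $\xi\sim\mathcal N(0,1/(2n))$ be independent of $G_{d+1}$. On $\mathbb S^d$, the process $\frac12x^TG_{d+1}x+\xi$ has covariance $(\langle x,y\rangle^2+1)/(2n)\ge\langle x,y\rangle/n$, with equality for $x=y$. By Slepian's inequality, $\omega_1/2+\xi$ is stochastically dominated by $\|g\|/\sqrt n$, where $g\in\mathbb R^{d+1}$. The latter variable has density proportional to $r^de^{-nr^2/2}$. Using (5), we obtain for $s\ge0$
$$k_d\,\mathbb Ee^{ns\omega_1/2}\le k_d\,e^{-ns^2/4}\,\mathbb Ee^{s\sqrt n\|g\|}\le2e^{ns^2/4}M(s). \tag{8}$$
Combining (7) with (8) for $s=a$ gives
$$\mathbb E|\det(\lambda I-G_d)|\le2nM(a). \tag{9}$$
If $0\le s\le a$ and $\omega_i\le\ell(s)$, then $a\omega_i\le(a-s)\ell(s)+s\omega_1$. So (6), (7) and (8) also give
$$\mathbb E\big[|\det(\lambda I-G_d)|\,\mathbf 1\{\lambda\le\ell(s)\}\big]\le2nM(a)\exp\Big(-\frac n2\int_s^a(\ell(t)-\ell(s))\,dt\Big). \tag{10}$$

We next introduce $\tau$. The Legendre polynomials satisfy $|L_k|\le1$ on $[-1,1]$. By Laplace's integral formula, $|L_k(\mathrm i\sqrt\tau)|\le(\sqrt\tau+\sqrt{1+\tau})^k\le e^{k\sqrt\tau}$. If $\chi$ is a polynomial of degree less than $n$, expanding $\chi(\sqrt\tau\,\cdot)$ in this basis yields
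$$|\chi(\mathrm i\tau)|\le n^2e^{n\sqrt\tau}\,\frac1{2\sqrt\tau}\int_{-\sqrt\tau}^{\sqrt\tau}|\chi(h)|\,dh .$$
Apply this to $\chi(h)=\det((\lambda+h)I-G_d)$, and put $D_0:=|\chi(\mathrm i\tau)|\mathbf 1\{|\lambda|\le\Lambda\}$. For $|\lambda|\le\Lambda$ and $|h|\le\sqrt\tau$, the $\mathcal N(a,2/n)$ density at $\lambda$ is at most $e^{Cn\sqrt\tau}$ times its value at $\lambda+h$. Thus (9) and (10) imply
$$\mathbb ED_0\le2n^3e^{Cn\sqrt\tau}M(a), \tag{11}$$
$$\mathbb E\big[D_0\mathbf 1\{\lambda\le\ell(s)-\sqrt\tau\}\big]\le2n^3e^{Cn\sqrt\tau}M(a)\exp\Big(-\frac n2\int_s^a(\ell(t)-\ell(s))\,dt\Big). \tag{12}$$
The inverse of $(\lambda+\mathrm i\tau)I-G_d$ has norm at most $1/\tau$, so the matrix determinant lemma gives $D\le(1+b/\tau)D_0$. Item (i) follows from (11).

For item (ii), put $\kappa=\ell(a)/2$. Since $\ell(a)\le b+2$,
$$\ell(0)\le\kappa+\frac\alpha\kappa=\ell(a)-\frac{a^2}{2\ell(a)}\le\ell(a)-7\gamma .$$
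Choose $s\in(0,a)$ with $\ell(s)=\ell(a)-2\gamma$. As $\ell$ is increasing and $1$-Lipschitz, the integral in (12) is at least $\gamma^2$. This bounds the contribution of $\{\lambda\le\ell(a)-3\gamma\}$ as required.

If $\lambda>\ell(a)-3\gamma$ and $\lambda_{\min}(H)\le2\gamma$, then $\lambda_{\max}(G_d+uu^T)\ge\kappa+\alpha/\kappa+2\gamma$. This last event depends only on $G_d$, and it has probability at most $e^{-n\gamma^2/4}$ by Lemma 3. For fixed $\lambda$, the Hoffman–Wielandt inequality shows that $\ln|\chi(\mathrm i\tau)|$ is a $\tau^{-1}$-Lipschitz function of the standard Gaussian vector defining $G_d$. By (G1) and Jensen's inequality,
$$\big(\mathbb E[D_0^2\mid\lambda]\big)^{1/2}\le e^{1/\tau^2}\,\mathbb E[D_0\mid\lambda].$$
Applying the Cauchy–Schwarz inequality conditionally on $\lambda$, and then (11), completes the proof. □

### 3.2 Comparison with a Gaussian vector

Fix $0<\tau\le1/2$ and $\gamma\in(0,+\infty]$. To each nonempty $S$ and $x\in\mathbb S_S$ we associate
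$$d=|S|-1,\qquad m=\langle v,x\rangle,\qquad a=bm^2,\qquad u=\sqrt b\,P_Tv,$$
so that $\|u\|^2=b\|v_S\|^2-a$. With $H$ and $D$ as in Lemma 5 for these data, define the deterministic number
$$R(x,S):=\mathbb E\big[D\,\mathbf 1\{\lambda_{\min}(H)\le\gamma+\tau\}\big]/M(a).$$

**Definition 2.** *Let $\mathcal T:=\tau\mathbb Z\cap[0,b]$ and $C_1:=2b+4$. For $t\in\mathcal T$ and $g\in\mathbb R^n$, put $z:=tv+g/\sqrt n$. For a set $S$ with $z_S\neq0$, put $r:=\|z_S\|$ and $x:=z_S/r$. The set $S$ is admissible for $(t,g)$ if*
$$\|z_S-z_+\|\le C_1\tau,\qquad|t-bm|\le C_1\tau,\qquad r\le r(a)+\tau. \tag{13}$$

Admissible sets satisfy $r\le b+2$. The first two conditions say that $x$ is nearly the normalized positive part of $b\langle v,x\rangle v+g/\sqrt n$.

**Proposition 6.** *Let $n\ge7$, let $J$ be an interval, and let $\mathcal G\subset\mathbb R^n$ be measurable. Suppose that $\bar R\ge0$ satisfies $R(x,S)\le\bar R$ whenever $t\in\mathcal T$, $g\in\mathcal G$, $S$ is admissible for $(t,g)$ and $\operatorname{dist}(m,J)\le\tau$.*

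*Consider the event that $\|B\|\le3$ and there is an $\epsilon(\tau)$-stationary pair $(x_0,S)$ with $\langle v,x_0\rangle\in J$ and $\lambda_{\min}(H_S(x_0))\le\gamma$. Its probability is at most*
$$C\tau^{-2}e^{Cn\sqrt\tau}\Big(\bar R+n^3\tau^{-1}\,\mathbb P(g\notin\mathcal G)^{1/2}\Big),$$
*where $C$ depends only on $b$.*

*Proof.* On this event, apply Lemma 4 to $(x_0,S)$. Every $x\in U$ belongs to
$$X_S:=\{x\in\mathbb S_S:\ \|x_-\|\le\tau,\ \operatorname{dist}(m,J)\le\tau\},$$
and satisfies $\|((Ax)_{S^c})_+\|\le\epsilon(\tau)+2\Lambda\rho\le\tau$ and $\lambda_{\min}(H_S(x))\le\gamma+\tau$. The indicator of the event is therefore at most
$$e^{4\tau n}\sum_S\int_{X_S}Y_1Y_2Y_3\,dx,$$
where
$$Y_1=\frac{\mathbf 1\{\|P_TAx\|\le\eta\}}{V_d(\eta)},\qquad Y_2=\mathbf 1\{\|((Ax)_{S^c})_+\|\le\tau\},$$
$$Y_3=|\det(H_S(x)+\mathrm i\tau I)|\,\mathbf 1\{|x^TAx|\le\Lambda,\ \lambda_{\min}(H_S(x))\le\gamma+\tau\}.$$

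Fix $S$ and $x\in X_S$. Write $B$ in an orthonormal basis consisting of $x$, a basis of $T$, and the coordinate vectors indexed by $S^c$. By orthogonal invariance, the following four objects are independent:
$$P_TAx\sim\mathcal N(bmP_Tv,I/n),\qquad(Ax)_{S^c}\sim\mathcal N(bm\,v_{S^c},I/n),$$
$$x^TAx\sim\mathcal N(a,2/n),\qquad P_TA|_T\sim G_d+uu^T .$$
Hence $Y_1,Y_2,Y_3$ are independent, and $\mathbb EY_3=R(x,S)M(a)$.

Since $v\ge0$ and $\|x_-\|\le\tau$, we have $-\tau\le m\le1$. Thus some $t\in\mathcal T$ satisfies $|t-bm|\le(b+1)\tau$. For any such $t$, let $z=tv+g/\sqrt n$. Using $\eta\le\tau$, $|a-tm|\le(b+1)\tau$ and (5), we obtain
$$\mathbb EY_1\le e^{C\tau n}\Big(\frac n{2\pi}\Big)^{d/2}e^{-nt^2\|P_Tv\|^2/2},\qquad\mathbb EY_2\le\mathbb P\big(\|(z_{S^c})_+\|\le(b+2)\tau\big),$$
$$\mathbb EY_3\le R(x,S)\,\frac{e^{C\tau n}}\tau\int_{r(a)}^{r(a)+\tau}r^de^{-n(r-tm)^2/2}dr .$$

Now $\|rx-tv_S\|^2=(r-tm)^2+t^2\|P_Tv\|^2$. Consequently,
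$$\Big(\frac n{2\pi}\Big)^{(d+1)/2}e^{-nt^2\|P_Tv\|^2/2}\,e^{-n(r-tm)^2/2}\,r^d\,dr\,dx$$
is exactly the law of $z_S=rx$ in polar coordinates. The extra factor $(n/2\pi)^{1/2}$ is at least $1$, and $z_S$ is independent of $z_{S^c}$. The restrictions collected above imply (13), because
$$\|z_S-z_+\|\le r\|x_-\|+\|(z_{S^c})_+\|\le C_1\tau .$$
Summing over $t\in\mathcal T$, we conclude that the probability of the event is at most
$$\frac{e^{C\tau n}}\tau\sum_{t\in\mathcal T}\ \mathbb E\sum_{S\text{ admissible}}\mathbf 1\{\operatorname{dist}(m,J)\le\tau\}\,R(x,S). \tag{14}$$

It remains to bound the number $N$ of admissible sets. For each $j$, one of the choices $j\in S$ and $j\notin S$ contributes $0$ to $\|z_S-z_+\|^2$, and the other contributes $z_j^2$. Therefore
$$N\le\sum_S\exp\Big(n\tau-\frac{n\|z_S-z_+\|^2}{C_1^2\tau}\Big)=e^{n\tau}\prod_{j=1}^n\Big(1+e^{-nz_j^2/(C_1^2\tau)}\Big).$$
The $z_j$ are independent, with densities bounded by $\sqrt{n/2\pi}$. Hence
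$$\mathbb EN^2\le e^{2n\tau}(1+3C_1\sqrt\tau)^n\le e^{Cn\sqrt\tau}.$$
In (14), bound $R$ by $\bar R$ when $g\in\mathcal G$. When $g\notin\mathcal G$, use Lemma 5(i) and the Cauchy–Schwarz inequality. Since $|\mathcal T|\le C/\tau$, the result follows. □

### 3.3 Correlation and stability of stationary pairs

We apply Proposition 6 twice. The first application uses a value of $\tau$ that may tend to zero with $n$.

**Proposition 7.** *Assume (H1) or (H2). There are constants $m_0,c,C>0$ such that, if $n\delta\ge C\ln n$, the following holds with probability at least $1-e^{-cn\delta}$: every $c\delta^8$-stationary pair $(x,S)$ satisfies $\langle v,x\rangle>m_0$.*

*Proof.* Take $J=(-\infty,m_0]$, $\gamma=+\infty$ and $\tau=c_2\delta^2$, with $c_2$ small. We shall choose $m_0$ and $\mathcal G$, independently of $c_2$, so that $\mathbb P(g\notin\mathcal G)\le2e^{-c_3n\delta}$ and no admissible set has $m\le m_0+\tau$ when $g\in\mathcal G$.

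Note that $\mathbb E\langle v,g_+\rangle=\|v\|_1/\sqrt{2\pi}$ and $1/\sqrt{2\pi}>1/3$. For every admissible set,
$$rm=\langle v,z_S\rangle\ge\langle v,z_+\rangle-C_1\tau. \tag{15}$$
Moreover, $z_+\ge g_+/\sqrt n$ because $tv\ge0$.

Under (H1), let $\mathcal G=\{\langle v,g_+\rangle\ge\|v\|_1/3\}$ and $m_0=\sqrt{\delta_0}/(12(b+2))$. The probability bound follows from (G1). For $g\in\mathcal G$ and small $c_2$, (15) gives $rm\ge\sqrt\delta/4$. Since $r\le b+2$, we get $m\ge3m_0>m_0+\tau$.

Under (H2), let $q:=(b-1/\sqrt2)/(4b)\in(0,1)$, $m_0:=q$, and
$$\mathcal G=\Big\{\|g_+\|\le\big(1/\sqrt2+qb\big)\sqrt n,\quad\langle v,(1-q)g+qg_+\rangle\ge q\|v\|_1/3\Big\}.$$
Both functions of $g$ that appear here are $1$-Lipschitz, and $\mathbb E\|g_+\|\le\sqrt{n/2}$. So (G1) again gives the probability bound. Suppose that $g\in\mathcal G$ and that an admissible set has $m\le m_0+\tau$. By (13), for small $c_2$,
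$$r\le t+\|g_+\|/\sqrt n+C_1\tau\le1/\sqrt2+2qb+C\tau\le1/\sqrt2+3qb=(1-q)b .$$
Hence $rm\le(1-q)b\,m_+\le(1-q)t+C_1\tau$. On the other hand, $z_+\ge(1-q)z+qg_+/\sqrt n$, so (15) gives
$$rm\ge(1-q)t+q\sqrt\delta/3-C_1\tau .$$
For small $c_2$ these two inequalities are incompatible.

In both cases Proposition 6 applies with $\bar R=0$. Since $\tau\ge c_2/n^2$, it bounds the probability of the corresponding event by
$$Cc_2^{-3}n^9\exp\big(C\sqrt{c_2}\,n\delta-c_3n\delta/2\big).$$
Fix $c_2$ so that also $C\sqrt{c_2}\le c_3/4$. The remaining prefactor is absorbed when $n\delta\ge C\ln n$ with $C$ large. Finally, add the probability of $\{\|B\|>3\}$ from Lemma 3, and note that $\epsilon(\tau)=c_1c_2^4\delta^8/2$. □

The second application uses a constant $\tau$ and holds for every unit $v\ge0$.

**Proposition 8.** *Let $m_0>0$. There are $\epsilon_0,\gamma,c,n_0>0$, depending only on $m_0$ and $\beta$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$: every $\epsilon_0$-stationary pair $(x,S)$ with $\langle v,x\rangle\ge m_0$ satisfies $H_S(x)\succeq\gamma I$.*

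*Proof.* Put $m_1=m_0/2$ and $a_0=bm_1^2$, and let $\gamma$ be as in Lemma 5(ii). Take $J=[m_0,\infty)$, $\tau\le\min\{m_1,\gamma^2,1/2\}$ and
$$\mathcal G=\{\langle v,g\rangle\ge-\sqrt n\,a_0m_1/4\}.$$
Then $\mathbb P(g\notin\mathcal G)\le e^{-na_0^2m_1^2/32}$.

Let $g\in\mathcal G$, and let $S$ be admissible with $\operatorname{dist}(m,J)\le\tau$. Then $m\ge m_1$ and $a\ge a_0$. Since $g/\sqrt n\le z$ and $v\ge0$,
$$\langle v,g_{S^c}\rangle/\sqrt n\le\|(z_{S^c})_+\|\le\|z_S-z_+\|\le C_1\tau .$$
Consequently,
$$rm=t\|v_S\|^2+\frac{\langle v,g\rangle-\langle v,g_{S^c}\rangle}{\sqrt n}\ \ge\ bm\|v_S\|^2-\frac{a_0m_1}4-2C_1\tau .$$
Divide by $m\ge m_1$ and use $r\le r(a)+\tau$. For $\tau$ small in terms of $m_0$ and $b$, this gives $b\|v_S\|^2\le r(a)+a/2$. Equivalently,
$$\|u\|^2=b\|v_S\|^2-a\le r(a)-a/2=\ell(a)/2 .$$
By Lemma 5(ii), Proposition 6 applies with
$$\bar R=Cn^3\tau^{-1}\exp\big(Cn\sqrt\tau+\tau^{-2}-n\gamma^2/8\big).$$
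Fix $\tau$ so small that the terms $Cn\sqrt\tau$ are dominated by the negative exponents, and put $\epsilon_0=\epsilon(\tau)$. For large $n$, the resulting bound plus $\mathbb P(\|B\|>3)$ is at most $e^{-cn}$. □

## 4 Uniqueness of the KKT point

### 4.1 Uniqueness and the error bound

The next lemma is deterministic. Its first step is a direct form of Robinson's sensitivity argument [21].

**Lemma 9.** *Let $0<\epsilon\le\gamma/4$, and suppose that $H_S(x)\succeq\gamma I$ for every $\epsilon$-stationary pair $(x,S)$. Then Problem (1) has exactly one KKT point $p^*$, and*
$$\|x-p^*\|\le(8/\gamma)\operatorname{res}(x)\qquad\text{for all }x\in\Omega\text{ with }\operatorname{res}(x)\le\epsilon .$$

*Proof.* Let $A'$ be symmetric with $\|A'-A\|\le\epsilon$, and let $x$ be a KKT point for $A'$. Thus $y:=(\lambda I-A')x\ge0$, where $\lambda=x^TA'x$, and $\langle y,x\rangle=0$. With $S=\{j:y_j=0\}$, the pair $(x,S)$ is $\epsilon$-stationary for $A$. Hence
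$$w^T(\lambda I-A')w\ge(\gamma-2\epsilon)\|w\|^2\ge(\gamma/2)\|w\|^2\qquad\text{for all }w\in T. \tag{16}$$
The critical cone at $x$ is contained in $T$. By the second-order sufficient condition [20, Chapter 12], $x$ is a strict local minimizer for $A'$.

*Sensitivity.* Let $\hat x$ be a KKT point for a matrix $\hat A$, with multipliers $\hat\lambda,\hat y$, and let $(\hat x,\hat A)$ be sufficiently close to $(x,A')$. Then $\hat y$ is positive wherever $y$ is, and $\hat x$ is positive wherever $x$ is. It follows that $\hat x\in\mathbb S_S$, and that both $x$ and $\hat x$ are orthogonal to both $y$ and $\hat y$.

Write $\hat x=\langle x,\hat x\rangle x+w$ with $w\in T$. From $\langle w,y\rangle=0$ we get $w^TA'x=0$. Then $\langle w,\hat y\rangle=0$ reads
$$w^T(\hat\lambda I-\hat A)w=\langle x,\hat x\rangle\,w^T(\hat A-A')x .$$
By (16) and proximity, the left side is at least $\gamma\|w\|^2/4$. Therefore
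$$\|\hat x-x\|\le2\|w\|\le(8/\gamma)\|\hat A-A'\|. \tag{17}$$

*Uniqueness.* Taking $\hat A=A'$ in (17) shows that the KKT points for $A'$ are isolated. They form a compact set, so there are finitely many. Let $\mathcal P$ and $f$ refer to $A'$ in this step. By Lemma 2, the increments of every orbit of $\mathcal P$ tend to zero, and its cluster points are KKT points. Hence every orbit converges to a KKT point.

Given a KKT point $x$, choose a ball $U$ around it such that $\overline U\cap\Omega$ contains no other KKT point and has $x$ as its only minimizer. The set $V=\{p\in U\cap\Omega:f(p)<f(x)+\zeta\}$ shrinks to $x$ as $\zeta\downarrow0$. For small $\zeta$, continuity and descent give $\mathcal P(V)\subset V$, so all orbits that enter $V$ converge to $x$. The basin of attraction of $x$ is thus the relatively open set $\bigcup_k\mathcal P^{-k}(V)$. These basins partition the connected set $\Omega$, so there is only one.

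*Error bound.* Let $\operatorname{res}(x)\le\epsilon$, and let $e=Ax-\lambda x+y$ attain the minimum in its definition. Then $e\perp x$. The matrix $E=-(ex^T+xe^T)$ has norm $\|e\|$, and $x$ is a KKT point for $A+E$.

For $s\in[0,1]$, let $x(s)$ be the unique KKT point for $A+sE$. This curve is continuous by compactness and uniqueness. By (17), its upper metric derivative is everywhere at most $8\|e\|/\gamma$. Since $x(0)=p^*$ and $x(1)=x$, the bound follows. □

We can now prove the main result.

**Theorem 10.** *Let $A$ follow (2), and assume (H1) or (H2). There are $c,C>0$, depending only on $\beta$ and, under (H1), on $\delta_0$, with the following property. If $\|v\|_1^2\ge C\ln n$, then there is an event $\mathcal E$ of probability at least $1-\exp(-c\|v\|_1^2)$ on which $\|A\|\le\Lambda$ and:*

*(i) Problem (1) has exactly one KKT point $p^*$. It is the global solution, and $\langle v,p^*\rangle\ge c$.*

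*(ii) $\|x-p^*\|\le C\operatorname{res}(x)$ for all $x\in\Omega$ with $\operatorname{res}(x)\le c\delta^8$.*

*(iii) $\|p-p^*\|\le C\operatorname{err}(p,\mu)$ for all $p\in\mathbb S^{n-1}$ and $\mu\ge0$ with $\operatorname{err}(p,\mu)\le c\delta^8$.*

*Proof.* Since $n\ge n\delta=\|v\|_1^2\ge C\ln2$, we may assume that $n$ is large. Take $m_0$ from Proposition 7. Let $\mathcal E$ be the intersection of $\{\|B\|\le3\}$ with the events of Propositions 7 and 8. It has the stated probability. On $\mathcal E$, the hypothesis of Lemma 9 holds with $\epsilon=\min\{c\delta^8,\epsilon_0,\gamma/4\}$. This proves items (i) and (ii), the correlation bound coming from Proposition 7. Item (iii) follows from item (ii) and Lemma 1, after adjusting the constants. □

Under (H1), the threshold $c\delta^8$ is bounded below by a constant. Since the sphere has diameter $2$, items (ii) and (iii) then hold with no restriction on the residual, after enlarging $C$.

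### 4.2 Role of the assumptions

**Proposition 11.** *Let $A$ follow (2).*

*(i) Suppose that $v$ has $s<n$ nonzero entries. There is a random $x\in\Omega$ with $\langle v,x\rangle=0$ and $\mathbb E\operatorname{res}(x)^2=s/(2n)$, which is a local minimizer of (1) with probability $2^{-s}$. If $\beta>4$ and $n$ is large, the probability that $x$ is a global solution is at most $e^{-cn}$.*

*(ii) Suppose that $\beta\le1/2$, $n\to\infty$ and $\delta\to0$. Then the largest value of $\langle v,p\rangle$ over the global solutions $p$ of (1) tends to zero in probability.*

*Proof.* For item (i), let $K=\operatorname{supp}v$. Let $x$ maximize $x^TBx$ over $\Omega\cap\mathbb S_{K^c}$, chosen as a measurable function of the corresponding principal submatrix. Then $\operatorname{res}(x)=\|((Ax)_K)_+\|$. Given $x$, the $s$ entries of $Ax$ indexed by $K$ are independent $\mathcal N(0,1/n)$ variables, which gives the mean square residual.

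With probability $2^{-s}$ these entries are all negative. In that case, write a point $p\in\Omega$ near $x$ as $\sqrt{1-\|w\|^2}\,x'+w$, with $w=p_K\ge0$ and $x'\in\Omega\cap\mathbb S_{K^c}$. Then $p^TAp\le x^TAx-\kappa\|w\|+2\|A\|\|w\|^2$ for some $\kappa>0$, so $x$ is a local minimizer. For the last claim, compare $x^TAx\le\lambda_{\max}(B)$ with $v^TAv\sim\mathcal N(b,2/n)$, using Lemma 3 and $b>2$.

For item (ii) we follow the argument of [18]. Fix $m_0\in(0,1)$. If $x\in\Omega$ and $m=\langle v,x\rangle$, then
$$\langle g,x\rangle\le\langle g_+,x\rangle\le\langle g_+,v\rangle+\sqrt{1-m^2}\,\|g_+\| .$$
By (G2), (G1) and $b\le1/\sqrt2$, with probability tending to one,
$$\max_{x\in\Omega,\ \langle v,x\rangle\ge m_0}x^TAx\le\max_{m_0\le m\le1}\Big(\frac{m^2}{\sqrt2}+\sqrt{2(1-m^2)}\Big)+o(1)\le\sqrt2-\frac{m_0^4}8+o(1).$$
On the other hand, $\max_\Omega x^TAx\ge\max_\Omega x^TBx$, and the latter tends to $\sqrt2$ by [18]; see also [4, Proposition 2]. □

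Consider signals with equal nonzero entries, for which $s=\|v\|_1^2=n\delta$. Item (i) shows that the failure probability in Theorem 10 is optimal up to the constant in the exponent. It also shows that the threshold $c\delta^8$ cannot be replaced by a large multiple of $\sqrt\delta$. The exponent $8$ is not claimed to be optimal.

## 5 Global optimality of local algorithms

### 5.1 Smooth ℓ₁-exact penalty algorithm

For $\theta>0$, let $\psi_\theta$ be an even, continuously differentiable function with $0\le\psi_\theta'(t)\le1$ for $t\ge0$. Assume that $\psi'_\theta(t)\to1$ as $(t,\theta)\to(\bar t,+\infty)$, for every $\bar t>0$. All six smoothing functions in [6, Example 1] have these properties. For Problem (1), the smoothed penalty function of [6] is
$$\mathbb L_\theta(p,\sigma):=f(p)+\sum_{j=1}^n\sigma_j\big(\psi_\theta(p_j)-p_j\big).$$
Its gradient equals $\operatorname{grad}L(p,\mu)$, where $\mu_j:=\sigma_j(1-\psi_\theta'(p_j))\in[0,2\sigma_j]$.

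**Algorithm 1: Smooth ℓ₁-exact penalty algorithm with sign normalization**

**Step 0.** Choose $p^0\in\mathbb S^{n-1}$, $\sigma^1\in\mathbb R^n_{++}$, $\hat\beta\in(0,1)$, $\hat\nu>1$, and sequences $\theta_k>0$ and $\epsilon_k\in(0,1]$. Set $k\leftarrow1$.

**Step 1.** Find $p^k\in\mathbb S^{n-1}$ with $\|\operatorname{grad}\mathbb L_{\theta_k}(p^k,\sigma^k)\|\le\epsilon_k$ and $\langle\sigma^k,p^k\rangle\ge0$.

**Step 2.** For each $j$, set $\sigma_j^{k+1}=\sigma_j^k$ if $(p_j^k)_-\le\hat\beta(p_j^{k-1})_-$, and $\sigma_j^{k+1}=\hat\nu\sigma_j^k$ otherwise.

**Step 3.** Increase $k$ by one and return to Step 1.

The only requirement added to [6, Algorithm 1] is $\langle\sigma^k,p^k\rangle\ge0$. Since $\mathbb L_\theta(-p,\sigma)-\mathbb L_\theta(p,\sigma)=2\langle\sigma,p\rangle$, a descent method can enforce it by replacing $p$ with $-p$ whenever this lowers $\mathbb L_\theta$. The next lemma shows that boundedness of the penalty parameters, which is assumption (A2) in [6], then holds automatically.

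**Lemma 12.** *Let $A$ be symmetric and $\Lambda_0\ge\|A\|+1$. Then, for all $k$,*
$$\|\sigma^k\|_\infty\le\bar\sigma:=\max\{\|\sigma^1\|_\infty,\ 36\hat\nu^2\Lambda_0\sqrt n\}.$$

*Proof.* We argue by induction and omit the index $k$. By (3), $\mu=\lambda p-w$ with $\|w\|\le\Lambda_0$. Put $h=\max\{-\lambda,0\}$. If $\sigma_j$ is increased, then $p_j<0$, and so $\sigma_j\le\mu_j\le h+\Lambda_0$.

Suppose that $h\ge2\Lambda_0$. From $0\le\langle\mu,p_+\rangle\le-h\|p_+\|^2+\Lambda_0\|p_+\|$ we get $\|p_+\|\le\Lambda_0/h\le1/2$. The sign normalization now gives
$$\frac h4\le h\|p_-\|^2-\Lambda_0\le\langle\mu,p_-\rangle\le2\langle\sigma,p_-\rangle\le2\langle\sigma,p_+\rangle\le\frac{2\Lambda_0\sqrt n\,\bar\sigma}h .$$
Thus, in all cases, $h\le2\Lambda_0+(8\Lambda_0\sqrt n\,\bar\sigma)^{1/2}$. An increased parameter is therefore at most $\hat\nu\big(3\Lambda_0+(8\Lambda_0\sqrt n\,\bar\sigma)^{1/2}\big)\le\bar\sigma$. □

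From now on, $\Lambda_0:=\Lambda+1$.

**Theorem 13.** *Under the assumptions of Theorem 10, the following statements hold on the event $\mathcal E$, for every $p^0\in\mathbb S^{n-1}$.*

*(i) If $\theta_k\to+\infty$ and $\epsilon_k\to0$, then the whole sequence generated by Algorithm 1 converges to the global solution $p^*$.*

*(ii) Let $0<\zeta\le c\delta^8$. Take $\psi_\theta(t)=\sqrt{t^2+1/\theta}$, $\sigma^1=(1,\dots,1)$, $\hat\beta=1/2$, $\hat\nu=10$, and the constant values $\epsilon_k=\zeta$ and $\theta_k=(n\bar\sigma/\zeta^2)^2$. Solve Step 1 by Riemannian gradient descent with sign changes, and stop as soon as $\|p^k_-\|\le\zeta$. Then the algorithm stops after at most $Cn^4\zeta^{-4}\ln n\,\ln(1/\zeta)$ gradient steps in total, at a point with $\|p^k-p^*\|\le C\zeta$.*

*Proof.* By Lemma 12, $\sigma^k$ is eventually constant and the multipliers $\mu^k$ are bounded. Step 2 then gives $p^k_-\to0$. Let $(\bar p,\bar\mu)$ be a cluster point of $(p^k,\mu^k)$. Under the hypotheses of item (i), we have $\bar p\in\Omega$, $\operatorname{grad}L(\bar p,\bar\mu)=0$, and $\bar\mu_j=0$ whenever $\bar p_j>0$. Hence $\bar p$ is a KKT point, and $\bar p=p^*$ by Theorem 10. Compactness proves item (i).

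In item (ii), $\bar\sigma=C\sqrt n$. By Lemma 12, some penalty parameter is increased in at most $n\log_{10}\bar\sigma$ iterations. Every other iteration halves $\|p^k_-\|$, which never exceeds $1$. The algorithm therefore stops within $Cn\ln n\,\ln(1/\zeta)$ outer iterations.

On the sphere, each penalty function has oscillation at most $C\sqrt n\,\bar\sigma\le Cn$. Its Riemannian Hessian has norm at most $C\bar\sigma(\sqrt\theta+\sqrt n)\le K:=Cn^2/\zeta^2$. While the gradient has norm greater than $\zeta$, a geodesic gradient step with step size $1/K$ lowers the function by at least $\zeta^2/(2K)$. Each subproblem thus takes at most $Cn^3/\zeta^4$ steps.

At the final point, $p_j\mu_j\le\sigma_j/\sqrt\theta$ whenever $p_j>0$. Hence
$$\|\min\{p,\mu\}\|^2\le\|p_-\|^2+n\bar\sigma/\sqrt\theta\le2\zeta^2 .$$
So $\operatorname{err}(p,\mu)\le3\zeta$, and Theorem 10(iii) applies when $c$ is small enough. □

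### 5.2 Projected power method

The error bound gives linear convergence by an argument of the type developed by Luo and Tseng [17].

**Theorem 14.** *Under the assumptions of Theorem 10, the following holds on the event $\mathcal E$. For every $p^0\in\Omega$ and $\zeta\in(0,1/2]$, the iterates $p^{k+1}=\mathcal P(p^k)$ satisfy*
$$\|p^k-p^*\|\le\zeta\qquad\text{for all }k\ge C\big(\delta^{-16}+\ln(1/\zeta)\big).$$
*In particular, under (H1), $O(\ln(1/\zeta))$ matrix-vector products suffice, with a constant independent of $n$ and $p^0$.*

*Proof.* Let $\epsilon=c\delta^8$ be the threshold in Theorem 10(ii). Let $x\in\Omega$ have $\operatorname{res}(x)\le\epsilon$, with minimizing residual $e=Ax-\lambda x+y$, and put $w=p^*-x$. Since $\lambda=x^TAx$ and $\langle y,w\rangle\ge0$,
$$2\big(f(x)-f(p^*)\big)=2\langle e-y,w\rangle+w^T(A-\lambda I)w\le2\|e\|\|w\|+2\Lambda\|w\|^2\le C\operatorname{res}(x)^2. \tag{18}$$

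Put $F_k=f(p^k)-f(p^*)\in[0,\Lambda]$. By Lemma 2, $\operatorname{res}(p^{k+1})^2\le C(F_k-F_{k+1})$. Hence $\operatorname{res}(p^{k+1})>\epsilon$ for at most $C\epsilon^{-2}$ indices. For every other index, (18) gives $F_{k+1}\le C(F_k-F_{k+1})$. As $F_k$ is nonincreasing,
$$F_k\le\Lambda(1-c)^{k-C\epsilon^{-2}}.$$
For $k\ge C(\epsilon^{-2}+\ln(1/\zeta))$ with $C$ large, the residual $\operatorname{res}(p^{k+1})\le C\sqrt{F_k}$ is below $\epsilon$ and below a small multiple of $\zeta$. Theorem 10(ii) completes the proof. □

## 6 Conclusion

In the symmetric Gaussian spiked model, with $\|v\|_1^2\ge C\ln n$ and under (H1) or (H2), the KKT conditions of non-negative PCA are sufficient for global optimality with high probability. The usual stopping test, at a small enough tolerance, then measures the distance to the global solution. The smoothing $\ell_1$-exact penalty method with sign normalization converges to that solution from any starting point.

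These guarantees rest on the distribution of the data and do not certify optimality for an arbitrary matrix. The constants are not explicit, so the results are consistent with the experiments of [6] without certifying those particular instances. Uniqueness is not decided here when $\beta\le1/2$ and $\delta\to0$, or when $\|v\|_1^2$ diverges more slowly than $\ln n$. Non-Gaussian noise and the spiked covariance model are also left open.

## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] A. Auffinger, G. Ben Arous, and J. Černý. Random matrices and complexity of spin glasses. *Communications on Pure and Applied Mathematics*, 66(2):165–201, 2013.

[4] A. S. Bandeira, D. Kunisky, and A. S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243, 2020.

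[5] D. Belius, J. Černý, S. Nakajima, and M. A. Schmidt. Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field. *Journal of Statistical Physics*, 186, 2022.

[6] E. G. Birgin, O. P. Ferreira, G. Haeser, N. Maculan, L. Mallma Ramirez, and L. F. Prudente. Smoothing ℓ₁-exact penalty method for intrinsically constrained Riemannian optimization problems. Preprint, January 2025.

[7] E. G. Birgin, O. P. Ferreira, G. Haeser, J. G. Melo, and L. F. Prudente. Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds. arXiv:2612.00257, 2026.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12(4):875–892, 2002.

[10] Y. Deshpande, A. Montanari, and E. Richard. Cone-constrained principal component analysis. *Advances in Neural Information Processing Systems*, 27, 2014.

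[11] S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. arXiv:1812.11466.

[12] Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Physical Review Letters*, 92:240601, 2004.

[13] Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *Journal of Statistical Physics*, 154:466–490, 2014.

[14] B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677, 2023.

[15] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010.

[16] C. Liu and N. Boumal. Simple algorithms for optimization on Riemannian manifolds with constraints. *Applied Mathematics and Optimization*, 82(3):949–981, 2020.

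[17] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

[18] A. Montanari and E. Richard. Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62(3):1458–1484, 2016.

[19] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

[20] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 1999.

[21] S. M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5(1):43–62, 1980.

[22] R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.
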